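# The Exact Minimax Rate for Standard Errors Based on Multiple Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A researcher wants the variance of a mean over $n$ units, each correlated with at most $s$ unknown others, and observes $d$ auxiliary outcomes that share this correlation. In the Gaussian, homoskedastic, well-conditioned model of DellaVigna, Imbens, Kim, and Ritzwoller, we show that the minimax relative root-mean-squared error has order
$$\min\Big\{1,\ \frac{s}{\sqrt{d\log(1+s)}},\ \sqrt{\frac nd}\Big\}$$
for all $n$, $d$, and $s$. Earlier bounds left logarithmic gaps and required growth conditions. For $d<n$, a sine transform of the residual correlations attains this rate without knowledge of $s$, and its guarantee extends to heteroskedastic regressions with bounded leverage. It is uniformly consistent in a range of sparsities where the thresholding estimator fails at every non-random threshold.

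## 1. Introduction

Outcomes in different places are often correlated, and a researcher seldom knows which places these are. DellaVigna, Imbens, Kim, and Ritzwoller (2025), henceforth DIKR, propose to learn this from other outcomes measured on the same units. Their Thresholding Multiple Outcomes (TMO) estimator keeps a pair of units in the variance formula when the pair appears correlated across $d$ auxiliary outcomes. Correlations comparable to the sampling error $d^{-1/2}$ are partly missed, and the resulting bias need not vanish.

How much of this bias is unavoidable? DIKR study the question for a sample mean in a Gaussian model where each unit is correlated with at most $s$ others. Their Minimax Optimality theorem shows that, if $n,d,s\to\infty$ and $s\sqrt d/n\to0$, the minimax relative error is at least of order
$$\log^{-2}(s)\,\min\{1,s/\sqrt d\}.$$
Under further growth conditions, the worst-case bias of TMO is within a factor $\sqrt{\log n}\,\log^2 s$ of the minimax error, apart from a remainder term.

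In this paper, we determine the minimax error in their model up to constants, with no growth conditions. We introduce our estimator in Section 2. Least squares residuals are slightly correlated even when the underlying errors are not, and this displacement identifies the variance. We measure it with an empirical characteristic function, without classifying any pair.

Section 3 gives a bias approximation for this estimator and then states the main result, Theorem 3.2. The approximation assumes Gaussian, well-conditioned errors with summable covariances, bounded leverage, and $d<n$. It does not need sparsity or homoskedasticity. The main result implies that, when $d=O(n)$, uniform consistency in the DIKR model is possible exactly when $s=o(\sqrt{d\log d})$.

In Section 4, we remove the need to know $s$ when $d<n$, obtain the exact rate under approximate sparsity, and compare the estimator with TMO. We conclude in Section 5. Proofs are in Appendices A and B.

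### Related Literature

The closest work is DIKR. Bai, Choi, and Liao (2024) and Gonçalves and Perron (2020) use thresholding for related variance problems. Fan, Rigollet, and Wang (2015) study other functionals of sparse covariance matrices. Park and Kwon (2026) give minimax rates for weighted covariances when the dependency graph is known.

Our estimator borrows from the literature on empirical null distributions (Efron, 2004), where Jin and Cai (2007) and Cai and Jin (2010) introduced Fourier methods. For $N$ independent standard Gaussian observations with a common shift, $k$ of which have further shifts, Kotekal and Gao (2024) obtain the rate $(k/N)\log^{-1/2}(ek^2/N)$ when $\sqrt N<k\le N/4$. They credit Carpentier and Verzelen with an independent derivation for small $k/N$. Setting $N\asymp n^2$ and $k\asymp ns$ suggests the middle term of our rate. Their theorem does not apply here. Sample correlations are dependent and non-Gaussian, and the covariance matrix is constrained in every row.

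Our lower bound uses moment matching, as in Cai and Low (2011). From DIKR we take the diffuse prior on the means, the telescoping comparison, and the treatment of the remaining covariance as added noise. The priors differ from theirs. Our tuning rule is a variant of the method of Lepski (1990).

## 2. Estimating the Variance from Null Pairs

### 2.1 Problem

We observe an $n\times m$ matrix $Y=\mathbb E[Y]+\varepsilon$, where $m=d+1\ge2$. The column $Y^{(0)}$ is the outcome of interest. Each column of $\mathbb E[Y]$ is an unknown vector in the range of a known orthogonal projection $\Pi$. Put $H=I_n-\Pi$. A least squares coefficient has the form $a^\top Y^{(0)}$, with $a\ne0$ in the range of $\Pi$.

Fix a known constant $K>1$. The positive constants $c$, $C$, and $n_0$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $K$ unless we say otherwise. The constant $C_p$ also depends on $p$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm.

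**Assumption 2.1 (Gaussianity and Proportionality).** *The matrix $\varepsilon$ is centered Gaussian, with $\operatorname{Cov}(\varepsilon_{ik},\varepsilon_{jl})=\lambda_{ij}\gamma_{kl}$. The eigenvalues of $\Lambda=(\lambda_{ij})$ and $\Gamma=(\gamma_{kl})$ lie in $[1/K,K]$, and $\operatorname{tr}\Gamma=m$.*

**Assumption 2.2 (Summability and Leverage).** *It holds that $\max_i\sum_j|\lambda_{ij}|\le K^2$ and $\max_i\Pi_{ii}\le K/n$.*

Both $\Lambda$ and $\Gamma$ are unknown. With $w=\sqrt n\,a/|a|$, the target is
$$V=\operatorname{Var}(a^\top Y^{(0)})=\gamma_{00}|a|^2\theta,\qquad\text{where}\qquad\theta=w^\top\Lambda w/n .$$
The risk of an estimator $\hat V$ under a law $P$ is $R(\hat V,P)=\|\hat V-V\|_2/V$.

### 2.2 Sparsity

The theory in DIKR concerns the following special case.

**Assumption 2.3 (Sparse Mean Model).** *It holds that $\Pi=\mathbf 1\mathbf 1^\top/n$ and $a=\mathbf 1/n$. The matrices $\Lambda$ and $\Gamma$ have unit diagonals. Each row of $\Lambda$ has at most $s$ non-zero off-diagonal entries, and $\max_i\sum_j|\lambda_{ij}|\le K\theta$.*

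Let $\mathcal P_{n,d}(s)$ collect the laws that satisfy Assumptions 2.1 and 2.3. This is the DIKR class, with its implicit constants named. Its members satisfy Assumption 2.2. The minimax risk is
$$\mathfrak M_{n,d}(s)=\inf_{\hat V}\sup_{P\in\mathcal P_{n,d}(s)}R(\hat V,P).$$

### 2.3 The Estimator

Let $X=HY$ be the residual matrix, with rows $x_i$. Put $S=XX^\top/m$ and $\hat\rho_{ij}=S_{ij}/\sqrt{S_{ii}S_{jj}}$. The mean of $S$ is $M=H\Lambda H$. Write $B=\Lambda-M$. As $Hw=0$,
$$\theta=w^\top Bw/n.\tag{2.1}$$
For a null pair, that is, one with $\lambda_{ij}=0$, the statistic $S_{ij}$ has mean $-B_{ij}$. So $\theta$ is determined by where the null pairs are centered, and the other pairs act as outliers.

For a frequency $t>0$, define
$$\hat\theta(t)=-\frac{1}{nt\,\hat\phi(t)}\sum_{i\ne j}w_iw_j\sqrt{S_{ii}S_{jj}}\,\sin(t\hat\rho_{ij}),$$
where
$$\hat\phi(t)=\max\Big\{e^{-Kt^2/(2m)},\ \frac1{n(n-1)}\sum_{i\ne j}\cos(t\hat\rho_{ij})\Big\}.$$
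The sine limits the influence of each non-null pair. Division by $\hat\phi(t)$ undoes the attenuation caused by sampling error.

Let $[\cdot]$ denote truncation to $[1/K,K]$. We convert any estimate $\hat\theta$ into the variance estimate
$$\hat V=|a|^2[\hat\gamma][\hat\theta],\qquad\text{where}\qquad\hat\gamma=m|X^{(0)}|^2/\|X\|_{\mathrm F}^2.\tag{2.2}$$

## 3. Bias and Minimax Risk

### 3.1 Bias Approximation

Let $r_{ij}=\lambda_{ij}/\sqrt{\lambda_{ii}\lambda_{jj}}$ and $\operatorname{sinc}z=\sin(z)/z$. Define
$$b(t)=\frac1n\sum_{i\ne j}w_iw_j\lambda_{ij}\operatorname{sinc}(tr_{ij})\qquad\text{and}\qquad\mathcal S(t)=\max_i\sum_{j\ne i}\min\{1,t|r_{ij}|\}.$$
The function $\mathcal S(t)$ is an effective sparsity, and it is at most $s$ under Assumption 2.3. The inequality $2|w_iw_j|\le w_i^2+w_j^2$ gives
$$|b(t)|\le K\mathcal S(t)/t.\tag{3.1}$$

**Theorem 3.1 (Bias Approximation).** *Suppose that Assumptions 2.1 and 2.2 hold, $n\ge n_0$, and $d<n$. For every $t>0$ and $p\ge2$,*
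$$\|\hat\theta(t)-\theta+b(t)\|_p\le C_p\,e^{Kt^2/m}/t .$$

**Remark 3.1.** The displacement $B_{ij}$ has order $1/n$, so the average over pairs must be accurate on that scale. This is possible because the summand is odd in each of $x_i$ and $x_j$. The proof uses this symmetry through two nested applications of the Gaussian Poincaré inequality. ■

### 3.2 The Minimax Rate

Define
$$t_s=\sqrt{\frac{m\log(1+s)}{2K}}\qquad\text{and}\qquad\psi(s)=\frac{s}{\sqrt{m\log(1+s)}}.$$
Under $s$-sparsity, Theorem 3.1 and (3.1) show that $\hat\theta(t_s)$ has error $O(\psi(s))$. Our main result supplies the matching lower bound and covers all values of $d$.

**Theorem 3.2 (Exact Minimax Rate).** *For all integers $n\ge3$, $d\ge1$, and $1\le s\le n-2$,*
$$\mathfrak M_{n,d}(s)\asymp\min\Big\{1,\ \frac{s}{\sqrt{d\log(1+s)}},\ \sqrt{\frac nd}\Big\}.$$

The three terms describe three regimes. In the first, no estimator improves on a constant guess by more than a constant factor. In the second, the rate does not involve $n$, and it is smaller than $s/\sqrt d$ by the factor $\sqrt{\log(1+s)}$. The third arises only when $d>n$ and lies outside the range considered by DIKR. There, the known unit variances make $n-\operatorname{tr}S$ an optimal estimate of $\theta$.

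**Remark 3.2.** The priors in DIKR give one weight to an entire perfect matching, which makes weights much larger than $d^{-1/2}$ easy to detect. The sharp bound uses rare weights of order $\sqrt{\log(s)/d}$. We hide them in small, randomly placed blocks. Stratifying the weights within each block keeps every row sum bounded, however large $n$ is. ■

## 4. Frequency Choice

### 4.1 Two Rules

The first rule adapts to the sparsity. Let $I_u$ be the interval with center $\hat\theta(t_u)$ and radius $2Ku/t_u$. Start at $\hat\theta(t_1)$. For $u=2,4,\ldots,2^{\lceil\log_2m\rceil}$, in that order, move to the nearest point of $I_u$. Call the result $\hat\theta^{\mathrm{ad}}$.

The second rule averages over frequencies:
$$\hat\theta^{\mathrm{av}}=\frac2{T^2}\int_0^Tt\,\hat\theta(t)\,dt,\qquad\text{where}\qquad T=\sqrt{\frac{m\log m}{4K}}.$$
Let $\hat V^{\mathrm{ad}}$ and $\hat V^{\mathrm{av}}$ be the associated estimates (2.2). Denote the mass of weak correlations by
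$$\mathcal W(\delta)=\frac1n\sum_{i\ne j}|\lambda_{ij}|\,\mathbb I\{|r_{ij}|\le\delta\}.$$

**Theorem 4.1 (Adaptation).** *Suppose that the conditions of Theorem 3.1 hold.*

**(i)** *For every real $s\ge1$ with $\mathcal S(t_s)\le s$, it holds that $R(\hat V^{\mathrm{ad}},P)\le C\min\{1,\psi(s)\}$.*

**(ii)** *For every $\delta>0$,*
$$R(\hat V^{\mathrm{av}},P)\le C\Big(\mathcal W(\delta)+\frac1{\delta^2m\log m}+m^{-1/4}\Big).$$

By Part (ii), correlations much larger than $1/\sqrt{d\log d}$ cause no asymptotic bias, even if they are smaller than their own sampling error. Part (i) gives the exact rate under the approximate sparsity that DIKR mention but do not analyze.

**Corollary 4.1 (Approximate Sparsity).** *Let $0<q<1$, $\nu\ge1$, $n\ge n_0$, and $d<n$. In Assumption 2.3, replace $s$-sparsity with $\max_i\sum_{j\ne i}|\lambda_{ij}|^q\le\nu$. The minimax risk then has order*
$$\min\{1,\ \nu\,(m\log m)^{-(1-q)/2}\},$$
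*with constants depending on $K$ and $q$. The estimator $\hat V^{\mathrm{ad}}$ attains it.*

### 4.2 Comparison with Thresholding

The version of TMO analyzed by DIKR is
$$\hat V^{\mathrm{TMO}}(\delta)=n^{-2}\sum_{i,j}X_{i0}X_{j0}\,\mathbb I\{|\hat\lambda_{ij}|\ge\delta\}.$$
Here $\hat\lambda_{ij}$ is the average product of the auxiliary residuals of units $i$ and $j$, after each auxiliary column is made orthogonal to $X^{(0)}$.

**Theorem 4.2 (Comparison with Thresholding).** *Suppose that $n,d\to\infty$ and that $\alpha_n=(d\log n+s\sqrt d)/n+d^{-1/2}\to0$. All thresholds below are non-random, but may depend on $P$.*

**(i)** *Along any sequence $P\in\mathcal P_{n,d}(s)$ with all $\lambda_{ij}\ge0$,*
$$R(\hat V^{\mathrm{av}},P)\le C\inf_{\delta\ge0}R(\hat V^{\mathrm{TMO}}(\delta),P)+o(1).$$

**(ii)** *If $\sqrt d\le s=o(\sqrt{d\log d})$, there is such a sequence along which $\inf_\delta R(\hat V^{\mathrm{TMO}}(\delta),P)\ge c$ eventually. By contrast, $\hat V^{\mathrm{ad}}$ is uniformly consistent over $\mathcal P_{n,d}(s)$.*

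## 5. Conclusion

Part of the bias of thresholding can be removed, and Theorem 3.2 says how much in the worst case. The gain has a cost. TMO uses the auxiliary outcomes only to select pairs, whereas our estimator uses the sizes of their covariances and so relies more heavily on proportionality. The gain in rate is logarithmic, and we have not assessed it at empirical sample sizes.

Our lower bound uses correlations of both signs. The results of Carpentier et al. (2021) for independent data suggest a further logarithmic gain when all correlations are non-negative. We leave that case open.

## Appendix A. Proofs of the Main Results

### A.1 Preliminaries

We have $B=\Pi\Lambda+\Lambda\Pi-\Pi\Lambda\Pi$, with $|\Pi_{ij}|\le K/n$ and $|(\Pi\Lambda\Pi)_{ij}|\le K\sqrt{\Pi_{ii}\Pi_{jj}}$. Also, $w_i^2\le n\Pi_{ii}$. Hence, for $n\ge n_0$,
$$|B_{ij}|\le C/n,\qquad\sum_j|M_{ij}|\le C,\qquad w_i^2\le K,\qquad c\le M_{ii}\le C.\tag{A.1}$$
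Put $\sigma_i=\sqrt{M_{ii}}$ and $\rho_{ij}=M_{ij}/(\sigma_i\sigma_j)$, so that $\sum_j|\rho_{ij}|\le C$. The matrix $X$ is centered Gaussian with covariance $M\otimes\Gamma\preceq K^2I$.

We use the following consequence of Theorem 2.2 of Pisier (1986) and the equivalence of Gaussian moments.

**Lemma A.1.** *Let $Z$ be Gaussian with covariance at most $K^2I$. Let $\Phi$ be a locally Lipschitz map of polynomial growth into a Euclidean space, almost surely differentiable at $Z$. For $p\ge2$,*
$$\|\Phi(Z)-\mathbb E\Phi(Z)\|_p\le C_p\big\|\,\|\mathrm D\Phi(Z)\|_{\mathrm F}\big\|_p .$$

Let $u,v$ be independent $\mathsf N(0,\Gamma)$ vectors. For $i\ne j$ and $\rho=\rho_{ij}$,
$$(x_i,x_j)\overset d=(\sigma_iu,\sigma_jy),\qquad\text{where}\qquad y=\rho u+\sqrt{1-\rho^2}\,v.\tag{A.2}$$
The variables $|u|^2-m$ and $\langle u,v\rangle$ have $L^p$ norm at most $C_p\sqrt m$. It follows that $\||u|-\sqrt m\|_p\le C_p$. Jensen's inequality and $\|\Gamma\|_{\mathrm F}^2\le Km$ give
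$$\phi:=\mathbb Ee^{\mathrm it\langle u,v\rangle/m}=\mathbb Ee^{-t^2u^\top\Gamma u/(2m^2)}\ge e^{-Kt^2/(2m)}=:\phi_0.\tag{A.3}$$

Write $\bar x=x/|x|$. Put $\chi=\big|1-|u||y|/m\big|$, so that $\|\chi\|_p\le C_p/\sqrt m$. Since
$$\big|\langle\bar u,\bar y\rangle-\langle u,y\rangle/m\big|=|\langle\bar u,\bar y\rangle|\,\chi\le\big(|\langle u,y\rangle|/m+\chi\big)\chi,$$
we have
$$\|\langle\bar u,\bar y\rangle-\langle u,y\rangle/m\|_p\le C_p\big(|\rho|m^{-1/2}+m^{-1}\big).\tag{A.4}$$

Finally, $\hat\gamma$ is the ratio of $|X^{(0)}|^2/\operatorname{tr}M$ to $\|X\|_{\mathrm F}^2/(m\operatorname{tr}M)$. These have means $\gamma_{00}$ and $1$ and variances $O(1/n)$. The error of the truncated ratio is at most $C$ times the sum of their absolute deviations. So the estimate (2.2) satisfies
$$R(\hat V,P)\le C\min\{1,\ \|\hat\theta-\theta\|_2+n^{-1/2}\}.\tag{A.5}$$

### A.2 Proof of Theorem 3.1

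Here $m\le n$. Put $L=1+t^2/m$ and
$$f(x,y)=\frac{|x||y|}m\sin(t\langle\bar x,\bar y\rangle),\qquad F=\sum_{i\ne j}w_iw_jf(x_i,x_j).$$
Then $\hat\theta(t)=-F/(nt\hat\phi)$.

*Step 1: the mean of one term.* In the notation of (A.2),
$$|y|\big(\langle\bar u,\bar y\rangle-\rho-\langle\bar u,\bar v\rangle\big)=\rho(|u|-|y|)+\langle\bar u,\bar v\rangle\big(\sqrt{1-\rho^2}\,|v|-|y|\big).$$
The right side is at most $|\rho|\big(\big||u|-|y|\big|+|\langle u,\bar v\rangle|\big)$ in absolute value, so its $L^2$ norm is $O(|\rho|)$. Also, $\||y|-|v|\|_2\le C|\rho|\sqrt m$. Therefore
$$\mathbb Ef(u,y)=\mathbb E\Big[\frac{|u||v|}m\sin(t\rho+t\langle\bar u,\bar v\rangle)\Big]+O\big(|\rho|(1+t/\sqrt m)\big).$$
By the symmetry $v\mapsto-v$, the last expectation equals $\sin(t\rho)\,\mathbb E[m^{-1}|u||v|\cos(t\langle\bar u,\bar v\rangle)]$. By the bound on $\chi$ and (A.4), both at $\rho=0$, the second factor is $\phi+O(m^{-1/2}+t/m)$. As $|\sin t\rho|\le t|\rho|$,
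$$\mathbb Ef(x_i,x_j)=\phi\,\sigma_i\sigma_j\sin(t\rho_{ij})+O(L|\rho_{ij}|).$$

*Step 2: the mean of the sum.* The function $g(\alpha,z)=\alpha\sin(tz/\alpha)$ satisfies $|\partial_\alpha g|\le2t|z|/\alpha$ and $|\partial_zg-t|\le t^2|z|/\alpha$. By (A.1), the points $(\sigma_i\sigma_j,M_{ij})$ and $(\sqrt{\lambda_{ii}\lambda_{jj}},\lambda_{ij})$ differ by $O(1/n)$. Thus
$$\sigma_i\sigma_j\sin(t\rho_{ij})=t\lambda_{ij}\operatorname{sinc}(tr_{ij})-tB_{ij}+O\Big(\frac{t+t^2}n\Big(|\lambda_{ij}|+\frac1n\Big)\Big).$$
By (2.1), $\sum_{i\ne j}w_iw_jB_{ij}=n\theta+O(1)$. Summing, and using $t+t^2\le2nL$, gives
$$\mathbb EF=-nt\phi\,(\theta-b(t))+O(nL).\tag{A.6}$$

*Step 3: fluctuations.* Let $P_x=I-\bar x\bar x^\top$ and $z=t\langle\bar x,\bar y\rangle$. The gradient of $f$ in its first argument is
$$h(x,y)=\frac{|y|}m\sin(z)\,\bar x+\frac tm\cos(z)\,P_xy.$$
This function is odd in $y$, with Jacobian
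$$\mathrm D_yh=\frac1m\bar x\big(\sin(z)\bar y+t\cos(z)P_y\bar x\big)^\top+\frac tm\cos(z)P_x-\frac{t^2}m\sin(z)(P_x\bar y)(P_y\bar x)^\top.$$
Hence $\|\mathrm D_yh\|_{\mathrm F}\le CL$, and $h(x,\cdot)$ is $CL$-Lipschitz.

We have $\nabla_{x_i}F=2w_iG_i$, where $G_i=\sum_{j\ne i}w_jh(x_i,x_j)$. Write $x_j=(M_{ij}/M_{ii})x_i+z_j$. The array $(z_j)_{j\ne i}$ is centered Gaussian, is independent of $x_i$, and has covariance at most $K^2I$. Oddness gives $\mathbb E[h(x_i,z_j)\mid x_i]=0$. So the Lipschitz bound and (A.1) give
$$|\mathbb E[G_i\mid x_i]|\le CL|x_i|.$$
Lemma A.1, applied conditionally on $x_i$, gives $\|G_i-\mathbb E[G_i\mid x_i]\|_p\le C_pL\sqrt n$. As $m\le n$, it follows that $\|G_i\|_p\le C_pL\sqrt n$. A second application of Lemma A.1, with Minkowski's inequality in $L^{p/2}$, yields
$$\|F-\mathbb EF\|_p\le C_pnL.\tag{A.7}$$

*Step 4: the denominator.* Let $\tilde\phi$ be the average of $\cos(tS_{ij}/(\sigma_i\sigma_j))$ over $i\ne j$. By (A.4), it is within $C_pt/m$ in $L^p$ of the average of $\cos(t\hat\rho_{ij})$. Since $\mathbb E|\langle u,y-v\rangle|\le Cm|\rho|$, we have $|\mathbb E\tilde\phi-\phi|\le Ct/n$.

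The gradient of $\tilde\phi$ has the form $AX$, where the entries of $A$ are $O(t/(mn^2))$. Its norm is at most $Ct\|X\|_{\mathrm F}/(mn)$. So Lemma A.1 gives $\|\tilde\phi-\mathbb E\tilde\phi\|_p\le C_pt/\sqrt{mn}$. By (A.3), taking the maximum with $\phi_0$ cannot increase the distance to $\phi$. Hence
$$\|\hat\phi-\phi\|_p\le C_pt/m\le C_pL/t.\tag{A.8}$$

*Step 5: conclusion.* Writing $b=b(t)$,
$$\hat\theta(t)-\theta+b=(\theta-b)\frac{\phi-\hat\phi}{\hat\phi}-\frac{F+nt\phi(\theta-b)}{nt\hat\phi}.$$
Assumption 2.2 gives $|\theta-b|\le C$. By (A.6)–(A.8), the $L^p$ norm is at most $C_pL/(t\phi_0)$. The result follows from $L\le2e^{Kt^2/(2m)}$. ∎

### A.3 Proof of Theorem 3.2

Let $s^\star$ be the largest integer with $s^2\le\min\{m,n\}\log(1+s)$. Then $1\le s^\star\le\min\{m,n\}$. The function $\psi$ is increasing, and $\psi(s+1)\le2\psi(s)$. So $\psi(s^\star)$ lies between $\frac12\min\{1,\sqrt{n/m}\}$ and $\min\{1,\sqrt{n/m}\}$. The claimed rate therefore has order $\psi(\min\{s,s^\star\})$.

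Put $\kappa=\min\{1/4,(K-1)/(K+1)\}$. Suppose that $D$ is symmetric, with zero diagonal, at most $s$ non-zero entries per row, and absolute row sums at most $\kappa$. The eigenvalues of $I+D$ lie in $[1-\kappa,1+\kappa]$, and $1+\kappa\le K(1-\kappa)$. So $\Lambda=I+D$ and $\Gamma=I$ define laws in $\mathcal P_{n,d}(s)$.

The next two Lemmas are proved in Appendix B.

**Lemma A.2.** *Let $n\ge3$ and $1\le s\le s^\star$. Over the laws just described for which the absolute row sums of $D$ are at most $\kappa\psi(s)$, the minimax risk is at least $c\psi(s)$.*

**Lemma A.3.** *If $m>n\ge n_0$ and $s\le s^\star$, there is an estimator with $\|\check\theta-\theta\|_2\le C\psi(s)$ throughout $\mathcal P_{n,d}(s)$.*

Lemma A.2, applied at $\min\{s,s^\star\}$, gives the lower bound.

For the upper bound, note that $V=\theta/n$. The risk of $[\hat\theta]/n$ is thus at most $C\min\{1,\|\hat\theta-\theta\|_2\}$. The statistic $n-\operatorname{tr}S$ has mean $\theta$ and variance $2\|M\|_{\mathrm F}^2\|\Gamma\|_{\mathrm F}^2/m^2\le Cn/m$. This settles the cases $s\ge s^\star$ and $n<n_0$.

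In the remaining cases, use Lemma A.3 if $m>n$. If $m\le n$, Theorem 3.1 and (3.1) give
$$\|\hat\theta(t_s)-\theta\|_2\le\frac{Ks+C\sqrt{1+s}}{t_s}\le C\psi(s).\qquad∎$$

### A.4 Proof of Theorem 4.1

*Part (i).* If $s>m$, then $\psi(s)\ge1$ and (A.5) suffices. Otherwise, let $u_0\le2s$ be the first of the levels $1,2,4,\ldots$ that is at least $s$. For $u\ge u_0$, we have $1\le t_u/t_s\le u/s$. So $\mathcal S(t_u)\le u$ and $|b(t_u)|\le Ku/t_u$.

Put $Z_u=|\hat\theta(t_u)-\theta+b(t_u)|$. Theorem 3.1 gives $\|Z_u\|_6\le C\sqrt u/t_u$. Moreover,
$$\operatorname{dist}(\theta,I_u)\le Z_u\,\mathbb I\{Z_u>u/t_u\}\le Z_u^3t_u^2/u^2 .$$
The $L^2$ norm of this distance is therefore at most $C/\sqrt{um}$.

After level $u_0$, the estimate lies in $I_{u_0}$. Each later projection increases its error by at most $\operatorname{dist}(\theta,I_u)$. Summing over levels,
$$\|\hat\theta^{\mathrm{ad}}-\theta\|_2\le4Ku_0/t_{u_0}+Cm^{-1/2}\le C\psi(s).$$
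Now apply (A.5), noting that $n^{-1/2}\le m^{-1/2}\le\psi(s)$.

*Part (ii).* We have $2T^{-2}\int_0^Tt\operatorname{sinc}(tr)\,dt=\operatorname{sinc}^2(Tr/2)$. Integrating the bound in Theorem 3.1 gives
$$\Big\|\hat\theta^{\mathrm{av}}-\theta+\frac1n\sum_{i\ne j}w_iw_j\lambda_{ij}\operatorname{sinc}^2(Tr_{ij}/2)\Big\|_2\le\frac{Ce^{KT^2/m}}T\le Cm^{-1/4}.$$
Bound $\operatorname{sinc}^2$ by $1$ when $|r_{ij}|\le\delta$, and by $4/(T\delta)^2$ otherwise. Assumption 2.2 and (A.5) complete the proof. ∎

### A.5 Proof of Corollary 4.1

For the upper bound, take $s=\nu(m\log(1+m))^{q/2}$. If $s>m$, the claimed rate has order one. Otherwise $\mathcal S(t_s)\le\nu t_s^q\le s$ and $\log(1+s)\ge(q/2)\log m$, so Theorem 4.1(i) applies.

For the lower bound, let $s\le s^\star$ be the largest integer with $s(m\log(1+s))^{-q/2}\le\nu$. The value $s=1$ qualifies. By Hölder's inequality, the matrices in Lemma A.2 satisfy $\sum_j|D_{ij}|^q\le s^{1-q}\psi(s)^q\le\nu$. The minimax risk is thus at least $c\psi(s)$. If $s=s^\star$, then $\psi(s)\ge1/2$. Otherwise, maximality gives
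$$2\psi(s)\ge\psi(s+1)>\nu\,(m\log(2+m))^{-(1-q)/2}.\qquad∎$$

### A.6 Proof of Theorem 4.2

We use the Bias Approximation lemma in Section 4.3 of DIKR, with their parameter $\eta$ equal to zero. It states that, when $\alpha_n\to0$, uniformly over $\delta\ge0$,
$$\frac{V-\mathbb E\hat V^{\mathrm{TMO}}(\delta)}V=P\{|\mathsf N(0,v_0)|\ge\delta\}+\frac1{n\theta}\sum_{i,j}\lambda_{ij}P\{|\mathsf N(\lambda_{ij},v_{ij})|<\delta\}+O(\alpha_n).$$
Here $v_0=d^{-2}\sum_{k,l\ge1}\gamma_{kl}^2\in[1/d,K/d]$ and $v_{ij}=v_0(1+\lambda_{ij}^2)$.

Suppose that all $\lambda_{ij}\ge0$. If $\delta\le d^{-1/2}$, the first term is at least $c$, while $\mathcal W\le K^2$. If $\delta>d^{-1/2}$ and $\lambda_{ij}\le d^{-1/2}$, the probability in the sum is at least $P\{-\delta<\mathsf N(0,v_{ij})<0\}\ge c$. In both cases,
$$R(\hat V^{\mathrm{TMO}}(\delta),P)\ge c\,\mathcal W(d^{-1/2})-C\alpha_n.$$
Part (i) follows from Theorem 4.1(ii) with $\delta=d^{-1/2}$.

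For Part (ii), take $\Gamma=I$ and place the units on a circle. Give each unit correlation $\kappa/s$ with its $2\lfloor s/2\rfloor$ nearest neighbors. Then $\mathcal W(d^{-1/2})\ge\kappa/2$. As $\psi(s)\to0$, Theorem 4.1(i) gives the last claim. ∎

## Appendix B. Proofs of the Supporting Lemmas

### B.1 Proof of Lemma A.2

We use two further Lemmas, proved in Sections B.3 and B.4.

**Lemma B.1.** *There are absolute constants $c_1,c_2>0$ with the following property. For every integer $\ell\ge1$, there is an atomless random variable $\xi\in[-1,1]$ with $\mathbb E\xi=c_1/\ell$, $\mathbb E|\xi|\le c_2/\ell$, and $\mathbb E\xi^j=0$ for all odd $j$ with $3\le j\le\ell$.*

For a $k\times k$ matrix $W$ and an injection $\iota:\{1,\ldots,k\}\to\{1,\ldots,n\}$, let $\iota W$ be the $n\times n$ matrix that carries $W$ on the image of $\iota$ and is zero elsewhere.

**Lemma B.2.** *Let $A$ be a set of at least $n/2$ units, let $2\le k\le|A|$, and fix $\Sigma\succeq I/2$. Let $W_0,W_1$ be random symmetric $k\times k$ matrices with zero diagonal and absolute row sums at most $\beta\le1/4$. Let $\xi^{(h)}$ be a uniformly chosen off-diagonal entry of $W_h$, and put $\Delta_j=\mathbb E(\xi^{(1)})^j-\mathbb E(\xi^{(0)})^j$.*

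*Let $\iota$ be an independent uniform injection into $A$. Let $Q_h$ be the law of $H\varepsilon$ when, given $(\iota,W_h)$, the $m$ columns of $\varepsilon$ are independent $\mathsf N(0,\Sigma+\iota W_h)$. Then $2\operatorname{TV}(Q_0,Q_1)\le T_1+T_2+T_3$, where*
$$T_1=\frac{6k^2\sqrt m}{n^2}|\Delta_1|\big(n-|A|+\sqrt n\big),\qquad T_2=\frac{2k^2}n\Big(\sum_{j\ge2}\binom{m+j-1}j4^j\Delta_j^2\Big)^{1/2},$$
$$T_3=\Big(8\sum_{r=3}^k\big(2k^2e^{4m\beta^2}/n\big)^r\Big)^{1/2}.$$

*Reduction.* It suffices to find two priors on $\Lambda$ with two properties. First, the induced laws of $H\varepsilon$ are within $1/4$ in total variation. Second, for some $\theta^*$ and some $g\ge c\psi(s)$, one prior has $\theta\ge\theta^*+g$ and the other has $\theta\le\theta^*-g$, each with probability at least $7/8$.

To see this, give the vector of outcome means $\tau$ an independent $\mathsf N(0,\varsigma^2I)$ prior. The data are equivalent to $(H\varepsilon,\tau+\varepsilon^\top\mathbf 1/n)$. As $\varsigma\to\infty$, their total variation distance from $(H\varepsilon,\tau)$ tends to zero. Comparing an estimate with $\theta^*$ gives a test between the priors. So, in the limit, every estimate errs by at least $g$ with probability at least $1/4$ under one of them. Its maximal risk is at least $g/(2K)$.

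*Bounded $s$.* Let $s<s_0$, for a constant $s_0$ chosen below. Draw $N=\lceil n/4\rceil$ disjoint pairs of units uniformly. Let $\Lambda^{(b)}$ have correlation $\vartheta=\epsilon/\sqrt m$ on the first $b$ pairs and none elsewhere, where $\epsilon\le\kappa$.

Given the other pairs, pair $b$ is uniform in a set of more than $n/2$ units. Lemma B.2, with $k=2$ and $\Delta_j=\vartheta^j$, bounds the distance between steps $b-1$ and $b$ by $C\epsilon/n$. For small $\epsilon$, the total distance is at most $1/4$. Meanwhile, $\theta$ rises from $1$ to at least $1+\vartheta/2$. This suffices, as $\psi(s)\le C/\sqrt m$.

*Large $s$: the blocks.* Let $s\ge s_0$. Fix $\epsilon>0$ with $(1+2c_2)\epsilon\le\kappa$, $8e^6\epsilon^2\le1$, and $c_1\epsilon\le1/8$. Put
$$\ell=\lceil\log(1+s)\rceil\le m,\qquad\vartheta=\epsilon\sqrt{\ell/m},\qquad k=\begin{cases}2,&n\le s^4,\\2\ell,&n>s^4.\end{cases}$$
Take $\xi$ from Lemma B.1. For $r=1,\ldots,k-1$, draw $\xi_r$ independently from the law of $\xi$, conditioned on $|\xi|$ lying between its quantiles of order $(r-1)/(k-1)$ and $r/(k-1)$. As $|\xi_r|\le\mathbb E|\xi_{r+1}|$ for $r<k-1$, we have almost surely
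$$\sum_r|\xi_r|\le1+(k-1)\mathbb E|\xi|\le1+2c_2 .$$

Split the complete graph on $k$ vertices into $k-1$ perfect matchings. Let $W$ have entry $\vartheta\xi_r$ on matching $r$. A uniformly chosen off-diagonal entry of $W$ is distributed as $\vartheta\xi$. The absolute row sums of $W$ are at most $\beta=(1+2c_2)\vartheta$. Note that $\beta\le1/4$ and $4m\beta^2\le\ell/4$.

*The locations.* Put $J=\lfloor s/k\rfloor$ and $N=\lfloor nJ/(12k)\rfloor$. For large $s_0$,
$$\frac{ns}{48k^2}\le N\le\frac{ns}{12k^2}.$$
Draw $(\iota_1,\ldots,\iota_N)$ uniformly among sequences of injections that cover no unit more than $J$ times. At most $Nk/J\le n/12$ units can be covered $J$ times, so such sequences can be built greedily.

Given the other injections, $\iota_b$ is a uniform injection into the set $A_b$ of units that they cover fewer than $J$ times. As $|A_b|\ge n/2$, it covers a given unit with conditional probability at most $2k/n$. Successive conditioning and a union bound give
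$$\mathbb E[n-|A_b|]\le n\binom NJ(2k/n)^J\le n(e/6)^J\le n2^{-J}.\tag{B.1}$$

*The priors.* Let $W^{(1)},\ldots,W^{(N)}$ be independent copies of $W$, independent of the locations, and put $D_b=\iota_bW^{(b)}$. Let $\mathcal G$ be the event that
$$\max_i\sum_b\sum_j|(D_b)_{ij}|\le(1+2c_2)s\vartheta/\ell .$$
The right side is at most $\kappa\psi(s)$.

If $k=2\ell$, the left side is at most $J\beta$, so $\mathcal G$ holds almost surely. If $k=2$, then given the locations, each row sum involves at most $s$ independent copies of $\vartheta|\xi|$. Hoeffding's inequality gives $P(\mathcal G^c)\le s^4e^{-2c_2^2s/\ell^2}$, and $N\le s^5$. In either case, $NP(\mathcal G^c)\to0$ as $s\to\infty$, uniformly in $n$ and $m$.

For $b=0,\ldots,N$, define
$$\Lambda^{(b)}=I+\mathbb I\{\mathcal G\}\Big(\sum_{b'\le b}D_{b'}-\sum_{b'>b}D_{b'}\Big).$$
Each row has at most $J(k-1)\le s$ non-zero off-diagonal entries, so these matrices are admissible. The two priors are the laws of $\Lambda^{(0)}$ and $\Lambda^{(N)}$.

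*Separation.* On $\mathcal G$, the two values of $\theta$ are $1\mp Z$, where $Z=n^{-1}\sum_b\mathbf 1^\top W^{(b)}\mathbf 1$. We have
$$\mathbb EZ=\frac{Nk(k-1)c_1\vartheta}{n\ell}\ge\frac{c_1s\vartheta}{96\ell}\ge c\psi(s),\qquad\operatorname{Var}Z\le\frac{Nk^2\beta^2}{n^2}\le\frac{s\beta^2}n.$$
So $\operatorname{Var}Z/(\mathbb EZ)^2\le C\ell^2/(ns)$. For large $s_0$, Chebyshev's inequality gives the required separation, with $\theta^*=1$ and $g=\mathbb EZ/2$.

*Total variation.* Compare steps $b-1$ and $b$. In both, replace $\mathcal G$ by the larger event obtained by omitting block $b$ from its definition. This changes each law by at most $P(\mathcal G^c)$. Now condition on all other blocks. Off the larger event, the two laws agree. On it, Lemma B.2 applies with $A=A_b$, $W_1=W$, $W_0=-W$, and $\Sigma\succeq3I/4$.

Here $\Delta_1=2c_1\vartheta/\ell$, $\Delta_j=0$ for $2\le j\le\ell$, and $|\Delta_j|\le2\vartheta^j$ for all $j$. We sum the three terms over the $N$ steps.

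By (B.1) and $s^2\le n\ell$, the expected values of $T_1$ sum to at most
$$c_1\epsilon\frac s{\sqrt\ell}\big(2^{-J}+n^{-1/2}\big)\le\frac{1+s2^{-J}}8 .$$
For $T_2$, the negative binomial series gives
$$\sum_{j>\ell}\binom{m+j-1}j4^j\Delta_j^2\le4e^{-6\ell}(1-4e^6\vartheta^2)^{-m}\le4e^{-4\ell},$$
and so $NT_2\le1/s$.

The term $T_3$ vanishes when $k=2$. When $k=2\ell$, we have $n>s^4$ and, for large $s_0$, $2k^2e^{4m\beta^2}\le\sqrt s$. Then
$$NT_3\le4N(\sqrt s/n)^{3/2}\le s^{7/4}n^{-1/2}\le s^{-1/4}.$$
Adding these bounds and $2NP(\mathcal G^c)$, the total variation distance between the induced laws of $H\varepsilon$ is at most $1/4$ for large $s_0$. ∎

### B.2 Proof of Lemma A.3

When $m$ is very large, $tB_{ij}$ need not be small. We therefore recenter $S$ with a pilot estimate of $B$.

In the mean model, $B_{ij}=\mu_i+\mu_j$, where $\mu_i=n^{-1}\sum_j\lambda_{ij}-\theta/(2n)$. Put $\Xi=S-M$ and $\eta=\max_{i,j}|\Xi_{ij}|$. The rows of $\Xi$ sum to zero. Each $\Xi_{ij}$ is a centered Gaussian quadratic form with variance $O(1/m)$, so $\|\Xi_{ij}\|_p\le Cp/\sqrt m$. Taking $p\asymp\log n$ gives $\|\eta\|_4\le C\log(n)/\sqrt m$.

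*The pilot.* Let $k=2s+2$. As $s\le\sqrt{n\log(1+n)}$, we may assume that $4k\le n$. For $z\in\mathbb R^n$, let $\operatorname{tm}(z)$ be the mean after the $k$ largest and $k$ smallest entries are discarded. This map is 1-Lipschitz in the maximum norm.

Suppose that $z=\mu\mathbf 1+z'+z''$, where $z'$ sums to zero and $z''$ has at most $k$ non-zero entries. For $k<r\le n-k$, the order statistics satisfy $z'_{(r-k)}\le z_{(r)}-\mu\le z'_{(r+k)}$. Summing over $r$ gives
$$|\operatorname{tm}(z)-\mu|\le\frac{4k}n\max_j|z'_j| .$$

Define $\hat c_i=\operatorname{tm}((S_{1j}-S_{ij})_j)$ for $i\ge1$, and $\hat c_0=\operatorname{tm}((-S_{1j}-\hat c_j)_j)$. Since $S=\Lambda-B+\Xi$,
$$|\hat c_i-(\mu_i-\mu_1)|\le8k\eta/n\qquad\text{and}\qquad|\hat c_0-2\mu_1|\le12k\eta/n.$$
Put $\hat B_{ij}=\hat c_0+\hat c_i+\hat c_j$. Then $\hat B_{ij}-B_{ij}=\omega_i+\omega_j$, where $\omega_i=\hat c_i+\hat c_0/2-\mu_i$ and $\bar\omega:=2n\max_i|\omega_i|\le Cs\eta$.

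*The estimator.* Take $t=t_s$, so that $\phi_0=(1+s)^{-1/4}$. Define
$$\check\theta=\frac1n\sum_{i,j}\hat B_{ij}-\frac1{nt\check\phi}\sum_{i,j}\sin\big(t(S_{ij}+\hat B_{ij})\big),$$
where
$$\check\phi=\max\Big\{\phi_0,\ \frac1{n^2}\sum_{i,j}\cos\big(t(S_{ij}+\hat B_{ij})\big)\Big\}.$$
Let $\Omega=S+B=\Lambda+\Xi$, and put
$$F=\sum_{i,j}\sin(t\Omega_{ij}),\qquad U_i=\frac1n\sum_j\cos(t\Omega_{ij})-\phi,\qquad\zeta=\frac1n\sum_i|U_i|+\frac{t\bar\omega}n .$$
Then $|\check\phi-\phi|\le\zeta$. A second-order expansion of the sine and (2.1) give
$$\check\theta-\theta=-\frac F{nt\check\phi}+\frac2{\check\phi}\sum_i\omega_i(\check\phi-\phi-U_i)+\mathrm{Rem},\qquad|\mathrm{Rem}|\le\frac{t\bar\omega^2}{2n\check\phi}.$$
Hence
$$|\check\theta-\theta|\le\frac{|F|}{nt\phi}\Big(1+\frac\zeta{\phi_0}\Big)+\frac{2\bar\omega\zeta}{\phi_0}.\tag{B.2}$$

*Moments.* Put $L=\log(1+s)$. By (A.2), for $i\ne j$,
$$\Xi_{ij}\overset d=M_{ij}(|u|^2/m-1)+(M_{ii}M_{jj}-M_{ij}^2)^{1/2}\langle u,v\rangle/m.$$
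The right side is within $C(|\lambda_{ij}|+1/n)/\sqrt m$ of $\langle u,v\rangle/m$ in $L^1$. So
$$|\mathbb Ee^{\mathrm it\Omega_{ij}}-\phi e^{\mathrm it\lambda_{ij}}|\le C\sqrt L\,(|\lambda_{ij}|+1/n).$$
Sparsity then gives $|\mathbb EF|\le ns\phi+Cn\sqrt L$ and $|\mathbb EU_i|\le Cs/n$.

For a fixed matrix $A$, the gradient of $\sum_{i,j}A_{ij}\sin(t\Omega_{ij})$ in $X$ has norm at most $2t\|A\|_{\mathrm F}\|X\|_{\mathrm{op}}/m$. The same holds for the cosine. As $m>n$, the standard bound for Gaussian matrices gives $\big\|\|X\|_{\mathrm{op}}\big\|_4\le C\sqrt m$. Lemma A.1, together with $\sqrt L\le Cs\phi_0$ and $s^2\le nL$, yields
$$\|F\|_4\le Cns\phi\qquad\text{and}\qquad\|U_i\|_4\le C\sqrt{L/n}.$$
Moreover, $\|\bar\omega\|_4\le C(s/t)\log^{3/2}n$, and so $\|\zeta\|_4\le Cn^{-1/2}\log^2n$. Applying Cauchy–Schwarz to (B.2), with $1/\phi_0\le(1+n)^{1/4}$, we obtain
$$\|\check\theta-\theta\|_2\le C\frac st\big(1+n^{-1/4}\log^{7/2}n\big)\le C\psi(s).\qquad∎$$

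### B.3 Proof of Lemma B.1

Fix a real, even Schwartz function $h$ with $\int h(z)e^{\mathrm i\omega z}dz=1$ for $|\omega|\le1$. Put $c_1=1/\int|h'|$. As $h'$ is odd, $2c_1\max\{-h',0\}$ is a probability density. Let $Z$ have this density, and set $\xi=\sin(Z/\ell)$. Then $\xi$ is atomless, and $\mathbb E|\xi|\le c_2/\ell$ with $c_2=\mathbb E|Z|$.

For odd $j\le\ell$, the function $f(z)=\sin^j(z/\ell)$ is odd, and its frequencies lie in $[-1,1]$. Hence
$$\mathbb E\xi^j=-c_1\int fh'=c_1\int f'h=c_1f'(0).$$
This equals $c_1/\ell$ if $j=1$ and zero otherwise. ∎

### B.4 Proof of Lemma B.2

Adding independent $\mathsf N(0,\Sigma-I/2)$ noise to each column cannot increase total variation. So we may take $\Sigma=I/2$. After rescaling, the covariance is $I+G$, where $G=2\iota W_h$ and $\|G\|_{\mathrm{op}}\le2\beta\le1/2$.

Let $\mathbb E_*$ denote expectation when $\varepsilon$ has independent standard Gaussian entries. Write the likelihood ratio with respect to this law as
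$$\mathcal L_G=1+q_G+\zeta_G,\qquad\text{where}\qquad q_G=\tfrac12\operatorname{tr}(\varepsilon^\top G\varepsilon).$$
Note that $\mathbb E_*q_G=0$, as $\operatorname{tr}G=0$. Gaussian integration gives $\mathbb E_*\mathcal L_G\mathcal L_{G'}=\det(I-GG')^{-m/2}$ and $\mathbb E_*\mathcal L_Gq_{G'}=\mathbb E_*q_Gq_{G'}=\frac m2\operatorname{tr}GG'$. Thus
$$\Psi(G,G'):=\mathbb E_*\zeta_G\zeta_{G'}=\det(I-GG')^{-m/2}-1-\tfrac m2\operatorname{tr}GG'.$$
Let $\bar G$ and $\bar\zeta$ be the differences between the prior means of $G$ and of $\zeta_G$ under $h=1$ and $h=0$. The likelihood ratio of $H\varepsilon$ is the conditional expectation of that of $\varepsilon$, so
$$2\operatorname{TV}(Q_0,Q_1)\le\|\mathbb E_*[q_{\bar G}\mid H\varepsilon]\|_2+\|\bar\zeta\|_2 .$$

*The linear term.* By symmetry,
$$\bar G=2\Delta_1\frac{k(k-1)}{|A|(|A|-1)}\big(\mathbf 1_A\mathbf 1_A^\top-\operatorname{diag}\mathbf 1_A\big).$$
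The ratio here is at most $4k^2/n^2$. Under $\mathbb E_*$, the matrices $H\varepsilon$ and $\Pi\varepsilon$ are independent, so the first norm equals $\sqrt{m/2}\,\|H\bar GH\|_{\mathrm F}$. We have $|H\mathbf 1_A|^2\le n-|A|$ and $\|\operatorname{diag}\mathbf 1_A\|_{\mathrm F}\le\sqrt n$. The first norm is therefore at most $T_1$.

*The remainder.* For independent draws $G_h$ and $G'_{h'}$,
$$\|\bar\zeta\|_2^2=\sum_{h,h'\in\{0,1\}}(-1)^{h+h'}\,\mathbb E\Psi(G_h,G'_{h'}).$$
Condition on the images of the two injections. Let $O$ be their intersection, with $|O|=r$. The probability of a given value of $r$ is at most $\binom kr(k/|A|)^r\le(2k^2/n)^r$. By cyclicity of the trace and the identity $\det(I-EF)=\det(I-FE)$, the value of $\Psi$ is unchanged when both matrices are restricted to $O\times O$.

If $r\le1$, the restrictions vanish, and $\Psi=0$.

If $r=2$, the restrictions have off-diagonal entries $2\xi$ and $2\xi'$, where $\xi$ and $\xi'$ are independent copies of $\xi^{(h)}$ and $\xi^{(h')}$. Then
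$$\Psi=(1-4\xi\xi')^{-m}-1-4m\xi\xi',$$
and the signed sum of conditional expectations is $\sum_{j\ge2}\binom{m+j-1}j4^j\Delta_j^2$.

If $r\ge3$, the product of the restrictions is an $r\times r$ matrix with norm at most $4\beta^2\le1/4$. So $|\log\det(I-GG')|\le8r\beta^2$ and $|\operatorname{tr}GG'|\le4r\beta^2$. This gives $|\Psi|\le2e^{4mr\beta^2}$, and the signed sum is at most $8e^{4mr\beta^2}$.

Summing over $r$ gives $\|\bar\zeta\|_2^2\le T_2^2+T_3^2$, which completes the proof. ∎
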